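# SECOND-ORDER REGRET BOUNDS FOR ADAPTIVE CHOICE OF CONTROL LAWS WITH SWITCHING COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graves and Lai proved that adaptive choice among finitely many control laws of a uniformly recurrent Markov chain costs at least $(c(\theta)+o(1))\log n$. Under regularity conditions, a cost $a$ per switch does not affect this leading term. We show that it does affect the next one. Suppose that the program defining $c(\theta)>0$ has a dual solution and that $a$ exceeds an explicit threshold, which is zero for independent observations. Then the regret plus switching cost of every uniformly good rule is at least $c(\theta)\log n+(V-o(1))\sqrt{2\log n}$ for infinitely many $n$. Here $V>0$ is the optimal average cost of a deterministic joint replenishment problem. When the least favorable alternatives are only boundary points, as in classical bandits, we require a mild uniformity of the rule. Randomized rules attain the bound at the regular points of finite parameter spaces and of Bernoulli bandits. At those points we also find the least excess regret compatible with $\sigma(\log n)^\gamma$ switches, for $0<\gamma<1/2$. A two-state example shows that the threshold on $a$ cannot be lowered.

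**Key words.** adaptive control of Markov chains, switching costs, second-order efficiency, multiarmed bandits, joint replenishment, Poisson equation

**AMS subject classifications.** 93E35, 93E20, 62L05, 90B05

## 1. Introduction and background.

Let $\{X_n\}$ be a controlled Markov chain on a measurable space, with a bounded one-step reward and $L$ available stationary control laws $g_0,\dots,g_{L-1}$. Under $g_j$ the chain has transition density $p_j(x,x';\theta)$ with respect to a probability measure $M$, where $\theta\in\Theta$ is unknown. The initial state has a density that does not depend on $\theta$. Throughout we make the uniform recurrence assumption of Graves and Lai [11]:

$$0<\inf_{x,x'}p_j(x,x';\theta)\le\sup_{x,x'}p_j(x,x';\theta)<\infty\quad\text{for every } j \text{ and }\theta. \tag{1.1}$$

Write $\pi_\theta^j$ for the stationary distribution and $\mu_\theta(j)$ for the long-run average reward of $g_j$. Put $\mu_\theta^*=\max_j\mu_\theta(j)$ and $\Delta_j(\theta)=\mu^*_\theta-\mu_\theta(j)$. A law is *optimal* if $\Delta_j(\theta)=0$ and *inferior* otherwise.

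A rule chooses the index $\phi_n$ of the law used at time $n$ from the history up to $X_n$. It may use auxiliary random numbers, and it is not told the horizon. Let $T_n(j)=\#\{s<n:\phi_s=j\}$ and define the regret

$$R_n(\theta)=\sum_j\Delta_j(\theta)E_\theta T_n(j).$$

A *switch* is a change between two laws that are not both optimal, and $S_n(\theta)$ is the expected number of switches up to time $n$. With a cost $a>0$ per switch, the *overall regret* is $R_n(\theta)+aS_n(\theta)$. As in [11], a rule is *uniformly good* if

$$R_n(\theta)=O(\log n)\quad\text{and}\quad S_n(\theta)=o(\log n)\quad\text{for all }\theta\in\Theta. \tag{1.2}$$

Let $f_j^\lambda(x)$ be the Kullback–Leibler divergence of $p_j(x,\cdot\,;\theta)$ from $p_j(x,\cdot\,;\lambda)$, and let $I_j(\theta,\lambda)=\int f_j^\lambda\,d\pi^j_\theta$. The bad set $B(\theta)$ consists of those $\lambda$ for which every law optimal under $\theta$ is inferior under $\lambda$ and has $I_j(\theta,\lambda)=0$. Theorem 1 of [11] states that uniformly good rules satisfy $\liminf R_n(\theta)/\log n\ge c(\theta)$, where

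$$c(\theta)=\inf\Big\{\sum_j w_j\Delta_j(\theta):\ w\ge0,\ \sum_jw_jI_j(\theta,\lambda)\ge1\ \text{ for all }\lambda\in B(\theta)\Big\} \tag{1.3}$$

and the sums run over the inferior laws. Theorem 2 of [11] gives, under regularity conditions, a rule with overall regret $c(\theta)\log n+o(\log n)$. We ask how small the remainder can be made.

**1.1. Earlier work on switching and on second-order terms.** The logarithmic lower bound goes back to Lai and Robbins [17]. Agrawal, Hegde, and Teneketzis [2] attained it for bandits with switching costs by sampling in blocks. Agrawal, Teneketzis, and Anantharam [3] treated finite controlled chains. Later first-order efficient rules for structured problems include those of [8], [9], [19].

When switches are free, the remainder in the Bernoulli bandit is at most of order $\log\log n$ (Honda and Takemura [14]). Garivier, Ménard, and Stoltz [10] proved a lower bound with a remainder of the same order, for rules that satisfy a uniform consistency requirement.

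Among results on limited adaptivity, the closest is due to Jin et al. [15]. They showed that a first-order efficient bandit rule without a horizon needs at least order $\log\log n$ batches, and that slightly more suffice. With a known horizon, a bounded expected number of batches is enough [16]. Switching has also been studied for minimax regret [20] and for Markovian bandits with hidden states [13]. Bartroff [6] obtained second-order results for multistage tests with a prescribed error level. We know of no earlier result that identifies the order of the remainder in the overall regret, even for two independent arms.

**1.2. Evidence as an inventory.** The following heuristic explains our results. Measure time by $t=\log n$. A uniformly good rule must keep its log-likelihood ratio against each bad parameter above roughly $t$. Any surplus is a stock that is consumed at unit rate and replenished by excursions to inferior laws. The surplus has already been paid for in regret, and each replenishment incurs switching costs.

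Take two independent arms and replenish at intervals of length $\beta\sqrt t$. The average surplus costs $c(\theta)\beta\sqrt t/2$, and the switches made so far cost $4a\sqrt t/\beta$. The best $\beta$ gives a remainder of $\sqrt{8ac(\theta)\log n}$. This is the economic lot size calculation of Harris [12].

Two further effects arise in general. First, one excursion can visit several laws, so replenishments should be coordinated. Second, a Markov rule can choose the states at which it switches and so collect information from the transients, which refunds part of the switching cost.

Section 2 builds both effects into a deterministic inventory problem and proves the lower bound. It allows general state and parameter spaces, under a duality condition and a lower bound on $a$. Section 3 constructs rules that match the bound at regular points of two classes of models, and section 4 analyzes them. We do not claim sharpness at degenerate points or for general compact $\Theta$.

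## 2. An inventory problem and a second-order lower bound.

Fix $\theta$ with $0<c:=c(\theta)<\infty$, and write $P$, $E$, $R_n$, $S_n$, $\Delta_j$ for the quantities at $\theta$. Give all optimal laws the common label $0$, so that a switch is a change of label. The letter $C$ denotes constants that may change from line to line.

To cover switching budgets as well, fix $0<\gamma\le1/2$ and put

$$a_n=a(\log n)^{1-2\gamma},\qquad b(t)=t^{1-\gamma}/\sqrt\gamma,\qquad \mathcal E_n=R_n+a_nS_n-c\log n .$$

The overall regret corresponds to $\gamma=1/2$, for which $a_n=a$ and $b(t)=\sqrt{2t}$.

A *dual solution* consists of $\lambda^1,\dots,\lambda^d\in\Theta$ and weights $y_1,\dots,y_d>0$ such that, with $I_{ij}=I_j(\theta,\lambda^i)$,

$$\sum_iy_i=c,\qquad \delta_j:=\Delta_j-\sum_iy_iI_{ij}\ge0\quad\text{for every inferior }j. \tag{2.1}$$

We assume that there is one of either of the following two types.

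(D1) Every $\lambda^i$ belongs to $B(\theta)$.

(D2) For every $i$ and all small $\eta>0$, there is $\lambda\in B(\theta)$ with $\mu^*_\lambda\ge\mu^*_\theta+\eta$ and $\sup_{j,x,x'}|\log p_j(x,x';\lambda)-\log p_j(x,x';\lambda^i)|\le C\eta$.

By the minimax theorem, a solution of type (D1) exists whenever the vectors $(I_j(\theta,\lambda))_j$, $\lambda\in B(\theta)$, form a compact set. This includes every finite $\Theta$.

Under (D2) our alternatives vary with $n$, so we supplement (1.2) with

$$\sup\{E_\lambda T_n(j):\ \lambda\in\Theta,\ \Delta_j(\lambda)\ge1/\log n\}\le\exp\{O((\log n)^{1/3})\}. \tag{2.2}$$

This is much weaker than the familiar bound $E_\lambda T_n(j)\le C\Delta_j(\lambda)^{-2}\log n$.

Call an inferior law *active* if $\delta_j=0$ and *inactive* otherwise. Let $\mathcal A$ be the set of active laws, and let $I$ be the matrix $(I_{ij})_{i\le d,\,j\in\mathcal A}$. A minimizer $w$ in (1.3) exists, and it satisfies $\sum_jI_{ij}w_j\ge1$ under either (D1) or (D2). Since $c=\sum_j\delta_jw_j+\sum_iy_i\sum_jI_{ij}w_j$, the minimizer vanishes outside $\mathcal A$ and $Iw=\mathbf 1$.

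*Effective switching costs.* Let $P_j$ be the transition operator of $g_j$ under $\theta$. For any $\lambda$, (1.1) implies that

$$h_j^\lambda=\sum_{s\ge0}\{P_j^sf_j^\lambda-I_j(\theta,\lambda)\}$$

is bounded and solves the Poisson equation $h_j^\lambda-P_jh_j^\lambda=f_j^\lambda-I_j(\theta,\lambda)$. If $g_j$ is used at time $s$, then

$$\log\frac{p_j(X_s,X_{s+1};\theta)}{p_j(X_s,X_{s+1};\lambda)}=I_j(\theta,\lambda)+h_j^\lambda(X_s)-h_j^\lambda(X_{s+1})+m_s, \tag{2.3}$$

where the $m_s$ are bounded martingale differences under $P$. All terms vanish a.s. when $g_j$ is optimal and $\lambda$ is in $B(\theta)$ or is one of the $\lambda^i$.

Put $h_j=\sum_iy_ih_j^{\lambda^i}$ and $h_0=0$. The cost of the edge between distinct labels $j\to l$ is

$$k_{jl}=\begin{cases}a+\operatorname*{ess\,inf}_x\{h_j(x)-h_l(x)\},&\gamma=1/2,\\ a,&\gamma<1/2.\end{cases} \tag{2.4}$$

Let $a^*$ be the maximum, over cycles of labels, of the average of $\operatorname{ess\,sup}(h_l-h_j)$ over the edges $j\to l$ of the cycle. For $\gamma=1/2$, all cycles have positive cost exactly when $a>a^*$. Writing $\operatorname{osc}$ for the essential oscillation, we have $0\le a^*\le\max_j\operatorname{osc}h_j$. If the transition densities do not depend on $x$, then every $h_j$ is zero and $a^*=0$.

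Assume that $a>a^*$ if $\gamma=1/2$. For nonempty $A\subset\mathcal A$, let $K(A)>0$ be the least cost of a closed walk from $0$ that visits every label in $A$. Put $K(\emptyset)=0$.

*The inventory problem.* A *plan* of length $\tau$ consists of an initial stock $z^0\in\mathbf R^d_+$ and finitely many orders $v_r\in\mathbf R_+^{\mathcal A}\setminus\{0\}$ placed at times $t_r\in[0,\tau)$. Its stock

$$z(t)=z^0+\sum_{t_r\le t}Iv_r-t\mathbf 1$$

must be nonnegative on $[0,\tau]$. Its cost is the sum of a holding cost and an ordering cost:

$$\int_0^\tau y\cdot z(t)\,dt+\sum_rK(\operatorname{supp}v_r).$$

*Dilating* a plan by $\beta$ means multiplying all times and quantities by $\beta$. This multiplies the holding cost by $\beta^2$ and leaves the ordering cost unchanged.

The infimum $W(\tau)$ of the cost is superadditive in $\tau$. Hence

$$V=\lim_{\tau\to\infty}W(\tau)/\tau \tag{2.5}$$

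exists. For diagonal $I$ this is the joint replenishment problem of inventory theory (see [1]). An interval of length $l$ without orders has holding cost at least $cl^2/2$, and ordering $lw$ at intervals of length $l$ is feasible. Therefore

$$\Big(2c\min_{A\ne\emptyset}K(A)\Big)^{1/2}\le V\le\big(2cK(\mathcal A)\big)^{1/2}. \tag{2.6}$$

*Example 1.* With two laws, $K(\{1\})=2a-\operatorname{osc}h_1$ when $\gamma=1/2$. Then (2.6) gives

$$a^*=\tfrac12\operatorname{osc}h_1,\qquad Vb(\log n)=2\sqrt{c\,(2a-\operatorname{osc}h_1)\log n}.$$

For a concrete case, take the state space $\{0,1\}$, reward equal to the state, and $\Theta=\{\theta,\lambda\}$. Under $g_0$ the next state is $1$ with probability $1/2$. Under $g_1$ it is $1$ with probability $1/4$, except that the probability is $7/8$ when the parameter is $\lambda$ and the current state is $1$.

Then $\mu_\lambda(1)=2/3$, so $B(\theta)=\{\lambda\}$ and $c=1/\mathrm{kl}(1/4,7/8)$, where $\mathrm{kl}$ is the Bernoulli divergence. Moreover $h_1(x)=x-1/4$. Thus $a^*=1/2$, and the second term is $2\sqrt{c(2a-1)\log n}$.

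*Example 2.* In the Bernoulli bandit, $g_j$ draws the next state, which is also the reward, from the Bernoulli distribution with mean $\theta_j$. Let $\Theta=[\theta_-,\theta_+]^L\subset(0,1)^L$, and suppose that $\max_{j\ge1}\theta_j<\theta_0<\theta_+$. Let $\lambda^j$ be $\theta$ with $\theta_j$ replaced by $\theta_0$, and put

$$y_j=\Delta_j/\mathrm{kl}(\theta_j,\theta_0).$$

This is a dual solution of type (D2). All inferior arms are active, $I$ is diagonal, and $K(A)=a(|A|+1)$.

For any probability vector $q$ on the inferior arms, $K(A)\ge\sum_{j\in A}a(1+q_j)$. Splitting the joint cost in this way, as in [4], decouples the arms and gives

$$V\ge\sum_j\sqrt{2a(1+q_j)y_j}. \tag{2.7}$$

If $\min_jy_j\ge c/L$, we may take $1+q_j=Ly_j/c$, and (2.7) meets the upper bound in (2.6). For $\gamma=1/2$ the second term is then $2\sqrt{aLc\log n}$. This always applies when $L=2$.

The best plan need not visit every arm on each excursion. Let $L=3$ and $y_1=2m^2y_2$ for a positive integer $m$. Then (2.7) with $q=(1,0)$ is attained by ordering arm 1 at intervals of length $2\sqrt{a/y_1}$ and adding arm 2 to every $m$th order.

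**THEOREM 1.** *Assume (1.1), $0<c(\theta)<\infty$, and, if $\gamma=1/2$, that $a>a^*$. Let $\phi$ be uniformly good. Suppose either that (D1) holds, or that (D2) holds and $\phi$ satisfies (2.2). Then*

$$\limsup_{n\to\infty}\mathcal E_n/b(\log n)\ge V .$$

*In particular, for $\gamma=1/2$,*

$$\limsup_{n\to\infty}\frac{R_n(\theta)+aS_n(\theta)-c(\theta)\log n}{\sqrt{2\log n}}\ge V>0 .$$

We first prove two lemmas. Let $Z_{i,n}$ be the log-likelihood ratio of $\theta$ against $\lambda^i$ for the first $n$ transitions, and let $Z_n=(Z_{i,n})_i$. Let $N_n$ be the number of those transitions that use inferior laws. For real $t$, the symbols $Z(t)$, $N(t)$, $T_j(t)$ denote the values of $Z_n$, $N_n$, $T_n(j)$ at $n=\lfloor e^t\rfloor$. By (1.2), $EN(t)=O(t)$.

**LEMMA 1.** *For every rule,*

$$R_n+a_nS_n=E(y\cdot Z_n)+\sum_j\delta_jET_n(j)+E\sum_{\text{switches }s\le n}\{a_n+h_{\phi_{s-1}}(X_s)-h_{\phi_s}(X_s)\}+O(1). \tag{2.8}$$

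*Proof.* Sum (2.3) over $s<n$ with $\lambda=\lambda^i$. The Poisson terms telescope between switches, so

$$Z_{i,n}=\sum_jI_{ij}T_n(j)+\sum_{s<n}m_s+\sum_{\text{switches }s\le n}\big(h^{\lambda^i}_{\phi_s}-h^{\lambda^i}_{\phi_{s-1}}\big)(X_s)+O(1). \tag{2.9}$$

Multiply by $y_i$, sum over $i$, take expectations, and use (2.1). ∎

**LEMMA 2.** *Under the hypotheses of Theorem 1, the shortfall*

$$\zeta(u)=\max_i\sup_{u-1\le t\le2u}(t-Z_i(t))^+$$

*satisfies $E\zeta(u)=O(u^{1/3})$.*

*Proof.* Fix $i$. Under (D1) let $\lambda=\lambda^i$. Under (D2) let $\lambda$ be the point supplied for $\eta=1/u$. If $Z'_n$ is the log-likelihood ratio against $\lambda$, then $|Z'_n-Z_{i,n}|\le CN_n/u$. Since $EN(2u)=O(u)$, it suffices to treat $Z'$.

Every law with label $0$ is inferior under $\lambda$. Hence (1.2), or (2.2) in case (D2), gives a constant $C_1>0$ with

$$E_\lambda(n-N_n)\le\exp(C_1u^{1/3})\quad\text{for } n\le e^{2u}.$$

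Take an integer $k\in[u-2,2u]$ and $x>0$. Put $n_k=\lfloor e^k\rfloor$, and let $\nu$ be the first $n\ge n_k$ with $Z'_n<k+1-x$. A change of measure at $\nu$, in the manner of [17], followed by Markov's inequality gives

$$P\{\nu<\infty,\ N_{n_k}\le n_k/2\}\le e^{k+1-x}P_\lambda\{N_{n_k}\le n_k/2\}\le C\exp(C_1u^{1/3}-x).$$

Also $P\{N_{n_k}>n_k/2\}=O(ue^{-u})$. The change of measure without the restriction on $N_{n_k}$ gives $P\{\nu<\infty\}\le e^{2u+1-x}$.

If $t-Z'(t)>x$ for some $t\in[u-1,2u]$, then $\nu<\infty$ for $k=\lfloor t\rfloor$. Sum the bounds over $k$ and integrate in $x$, using the first two for $2C_1u^{1/3}\le x\le3u$ and the last for $x>3u$. These ranges contribute $o(1)$, and the remaining range contributes at most $2C_1u^{1/3}$. ∎

*Proof of Theorem 1.* Suppose that $\limsup\mathcal E_n/b(\log n)<v<\infty$. We show that $v\ge V$.

*Step 1: excursions as orders.* An *excursion* is a maximal run of steps with inferior laws. It is completed when an optimal law is next used. Let $\bar T_j(t)$ count the uses of $g_j$ in excursions completed by time $\lfloor e^t\rfloor$. Let $\Phi(t)$ be the sum of $K(A)$ over these excursions, where $A$ is the set of active laws used in the excursion. Put $F(t)=E\Phi(t)$.

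At the price of one extra switch, we may regard the rule as starting from label $0$. A completed excursion is then a closed walk of cost at least $K(A)$. An unfinished excursion has cost bounded below, because all cycles have positive cost. For $n=\lfloor e^t\rfloor$, the sum over switches in (2.8) therefore has expectation at least

$$(1-o(1))\,t^{1-2\gamma}F(t)-O(t^{1-2\gamma}).$$

Put $Y(t)=y\cdot(Z(t)-t\mathbf 1)$. Lemma 2 gives $EY^-(t)=O(t^{1/3})=o(b(t))$. It follows from (2.8) that, for all large $t$,

$$EY^+(t)+t^{1-2\gamma}F(t)\le v\,b(t),\qquad \sum_j\delta_jET_j(t)=O(b(t)). \tag{2.10}$$

*Step 2: comparison with a plan.* Fix $\tau>0$. For large $u$, consider the window $[u,u']$ with $u'=u+\tau b(u)\le 2u$. Define

$$e_i(t)=Z_i(t)-\sum_{j\in\mathcal A}I_{ij}T_j(t),\qquad \xi=1+\zeta(u)+\max_i\sup_{u-1\le t\le u'}|e_i(t)-e_i(u)|,$$

and let

$$z_i(t)=\sum_{j\in\mathcal A}I_{ij}\bar T_j(t)+e_i(u)+\xi-t,\qquad u\le t\le u'.$$

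The event $\{N(2u)\le e^u/4\}$ has probability $1-o(1)$. On this event, for each $t$ in the window there is $t_*\in[t-1,t]$ with $\bar T_j(t)=T_j(t_*)$ for all inferior $j$. Hence

$$z_i(t)=Z_i(t_*)-t+e_i(u)-e_i(t_*)+\xi\ge0 .$$

Thus $z$ is the stock of a plan whose orders are the excursions completed in the window. Since $\bar T_j\le T_j$, we also have $y\cdot z(t)\le Y^+(t)+2c\xi$.

Dilating this plan by $1/b(u)$ gives a plan of length $\tau$, whose cost is at least $W(\tau)$. All the terms below are expectations of nonnegative variables, so

$$\int_u^{u'}EY^+(t)\,dt+b(u)^2\{F(u')-F(u)\}+2c\tau b(u)E\xi\ge(1-o(1))\,b(u)^2W(\tau). \tag{2.11}$$

*Step 3: the error terms.* Starting from a large $u_1$, take consecutive windows with $u_{r+1}=u_r+\tau b(u_r)$, and let $\xi_r$ be the value of $\xi$ in the $r$th. Let $\nu_r$ be the expected number of inferior steps corresponding to $[u_r-1,u_{r+1}]$. Let $\nu_r'$ be the expected number of switches and uses of inactive laws in the same range. By (2.9), Doob's inequality, and Lemma 2,

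$$E\xi_r\le C\big(u_r^{1/3}+\sqrt{\nu_r}+\nu'_r\big).$$

There are $O(t^\gamma)$ windows with $u_r\in[t,2t]$. Over these windows $\sum\nu_r=O(t)$ and $\sum\nu_r'=o(t)$, by (1.2) and (2.10). The Cauchy–Schwarz inequality gives

$$\sum_{u_r\in[t,2t]}E\xi_r/u_r\le Ct^{-1}\{t^{\gamma+1/3}+t^{(1+\gamma)/2}+o(t)\}=o(1).$$

Consequently $\sum_{r<m}E\xi_r/u_r=o(\log u_m)$.

*Step 4: averaging.* Divide (2.11) by $u\,b(u)$ and sum over the windows $r<m$. Since $u_{r+1}/u_r\to1$,

$$\int_{u_1}^{u_m}\frac{EY^+(t)}{t\,b(t)}\,dt+\int_{u_1}^{u_m}\frac{b(t)}t\,dF(t)\ge\Big(\frac{W(\tau)}\tau-o(1)\Big)\log u_m .$$

The normalization of $b$ ensures that

$$-\frac{d}{dt}\,\frac{b(t)}t=\frac{t^{1-2\gamma}}{t\,b(t)},$$

and $F(t)b(t)/t$ is bounded by (2.10). After integration by parts, the left side therefore equals

$$\int_{u_1}^{u_m}\frac{EY^+(t)+t^{1-2\gamma}F(t)}{t\,b(t)}\,dt+O(1)\le v\log u_m+O(1).$$

Hence $v\ge W(\tau)/\tau$. Let $\tau\to\infty$. ∎

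**COROLLARY 1.** *Let $0<\gamma<1/2$ and $\sigma>0$, and let $V_1$ be the value (2.5) for $K(A)=|A|+1$. Under the hypotheses of Theorem 1, if $S_n\le(\sigma+o(1))(\log n)^\gamma$, then*

$$\limsup_{n\to\infty}\frac{R_n-c\log n}{(\log n)^{1-\gamma}}\ge\frac{V_1^2}{4\gamma\sigma}.$$

*Proof.* Dilation shows that $V=\sqrt a\,V_1$. By Theorem 1, the upper limit is at least $V_1\sqrt{a/\gamma}-a\sigma$ for every $a>0$. Take $a=V_1^2/(4\gamma\sigma^2)$. ∎

## 3. Construction of second-order efficient rules.

We consider two classes of models.

*Model I.* The state space is general, (1.1) holds, and $\Theta$ is finite. Parameter values that give a.e. equal densities under every law are identified. Call $\theta$ *nondegenerate* if it has exactly one optimal law, $0<c(\theta)<\infty$, and there are a dual solution of type (D1) and a minimizer $w$ with the following properties:

- $I$ is square and invertible;
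- $w_j>0$ for every $j\in\mathcal A$;
- the constraint in (1.3) is strict for every $\lambda\in B(\theta)\setminus\{\lambda^1,\dots,\lambda^d\}$.

These are the usual nondegeneracy conditions for a linear program. When $\gamma<1/2$, every nondegenerate point is called *regular*. When $\gamma=1/2$, regularity requires in addition that $a>a^*$ and that each $K(A)$ be attained by a walk that avoids inactive laws. The last condition holds if every inferior law is active, if the transition densities do not depend on $x$, or if $a$ is sufficiently large.

*Model II.* This is the Bernoulli bandit of Example 2. Call $\theta$ *regular* if its best arm is unique and has mean below $\theta_+$.

A plan is *closed* if its initial and final stocks are zero. A *filler* of length $l$ is the closed plan with the single order $lw$. Closed plans can be concatenated, and the next lemma shows that they suffice.

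**LEMMA 3.** *At a regular point, the least cost of a closed plan of length $\Lambda$ is $(V+o(1))\Lambda$. For any closed plans with this asymptotic cost, the holding cost $H$ and ordering cost $J$ per unit time both converge to $V/2$.*

*Proof.* The least cost is at least $W(\Lambda)$. Conversely, take a plan of cost at most $W(\Lambda)+1=O(\Lambda)$. There are times

$$s_1\in[\Lambda^{3/4},2\Lambda^{3/4}],\qquad s_2\in[\Lambda-2\Lambda^{3/4},\Lambda-\Lambda^{3/4}]$$

at which no order is placed and the stock is $O(\Lambda^{1/4})$. Keep the plan on $[s_1,s_2]$.

Put $l=\Lambda^{1/3}$. Order $lw+I^{-1}z(s_1)$ at time $s_1-l$, and order $lw-I^{-1}z(s_2)$ at time $s_2$. Both orders are nonnegative for large $\Lambda$, and they produce a closed plan on $[s_1-l,s_2+l]$. Cover the rest of $[0,\Lambda]$ with $O(\Lambda^{3/4})$ fillers of length at most $1$. The added cost is $O(\Lambda^{3/4})$.

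Dilating a closed plan by $\beta$ and repeating it shows that $\beta H+J/\beta\ge V$ for every $\beta>0$. Hence $4HJ\ge V^2$. Together with $H+J\to V$, this gives $H-J\to0$. ∎

The rule follows a nearly optimal closed plan with a random phase, a device familiar from linear search [7]. It uses feedback to keep several likelihood ratios in balance, as in sequential design [18]. When a safety test fails it falls back on a robust procedure, as do the rules of [9], [11], [19].

*Outline of the rule.* For an integer $s$, *slot* $s$ consists of the times $\lceil e^s\rceil\le n<\lceil e^{s+1}\rceil$. Each slot begins with some *planned* steps, and its remaining steps are *free*. Let $\ell(\lambda)$ be the log-likelihood of the planned transitions observed so far.

Slots are grouped into *stages*. Put $\epsilon=\gamma/25$. For a stage that begins with slot $t$, write

$$b=b(t),\qquad \Lambda=\log t,\qquad \rho_k=b\,t^{-k\epsilon},\qquad t'=t+\lceil b\,t^\epsilon\rceil .$$

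The next stage begins with slot $t'$. Note that $\rho_8\ge t^{0.34}$ and that the number of stages up to $t$ is of order $t^{24\epsilon}$. The first stage begins with a large constant slot $t_1$. Before it, one arbitrary law is used.

*Estimation.* Begin each stage by using every law twice in succession. Compute a maximizer $\hat\theta$ of $\ell$ and a law $\hat g$ that is optimal for $\hat\theta$. Then use $\hat g$ for $t^2$ steps. All these steps are planned.

Orders are placed in the stage only if $\hat\theta$ is *admissible*. In Model I this means that $\hat\theta$ is regular. In Model II it means that the largest coordinate of $\hat\theta$ exceeds the others by at least $1/\log t$. Hats denote the inventory data at $\hat\theta$. In Model II they are given by the formulas of Example 2.

*The nominal plan.* Choose a closed plan $\Pi$ of length $\Lambda$ whose cost at $\hat\theta$ is within $1$ of the minimum. Draw a fresh uniform variable $\omega\in[0,1]$. Cover $[t,t']$ with the following pieces, in order:

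1. one filler of length $b/\Lambda$;
2. fillers of total length $\omega\Lambda b$;
3. as many copies of $\Pi$, dilated by $b$, as will fit;
4. fillers up to $t'$.

Use $O(\Lambda^2)$ fillers, each of length at most $b/\Lambda$. Let $\hat z$ be the stock of this nominal plan.

*Feedback.* In Model I let $\Theta^i=\{\hat\lambda^i\}$. In Model II, for each arm $i$ other than $\hat g$, let $\Theta^i$ be the set of parameters under which arm $i$ is strictly better than $\hat g$. After the estimation steps, compute

$$\hat Z_i=\sup_\Theta\ell-\sup_{\Theta^i}\ell,\qquad \hat D=\hat I^{-1}\{(t+\rho_5)\mathbf 1-\hat Z\}. \tag{3.1}$$

Truncate each coordinate of $\hat D$ to $[-\rho_2,\rho_2]$, and add the resulting vector $\tilde D$ to the first order $(b/\Lambda)\hat w$. This order remains positive if $t_1$ is large.

*Execution.* Orders with nominal times in $[s,s+1)$ are carried out as planned steps in slot $s$. For an order $v$, start with $\hat g$ and follow a walk that attains $\hat K(\operatorname{supp}v)$ and avoids inactive laws. Use each law on the walk at least once, and use law $j$ at least $\lceil v_j\rceil$ times on its first visit.

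After these required steps, and before the switch $j\to l$, continue with law $j$ until the state lies in

$$\{\hat h_j-\hat h_l\le\operatorname{ess\,inf}(\hat h_j-\hat h_l)+\eta_t\},$$

but for at most $\log t$ extra steps. Here $\eta_t\to0$ so slowly that all these sets have $M$-measure at least $(\log t)^{-1/2}$. This is possible in Model I because there are finitely many functions $\hat h_j-\hat h_l$. In Model II they vanish.

*Testing and free steps.* After the planned steps of slot $s$, check whether

$$\sup_\Theta\ell-\sup\{\ell(\lambda):\ \hat g\text{ is inferior under }\lambda\}\ge s+s^{1/3}. \tag{3.2}$$

Let $2^k\le s<2^{k+1}$. As long as (3.2) has not failed in this range of slots, use $\hat g$ in the free steps.

At the first failure in the range, run an elimination procedure of the type in [5]. It has phases $m=1,\dots,3k$. In phase $m$, use each surviving law for $C_04^m2^k$ consecutive steps. Then discard the laws whose average reward in the phase is more than $2^{-m}$ below the best. Use one final survivor in all remaining free steps of the range. The large integer $C_0$ is fixed in section 4. Planned steps continue regardless of the test, and elimination data do not enter $\ell$.

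For admissible $\hat\theta$, the entries of $\hat w$ and $\hat y$ are bounded by a power of $\log t$. So is the cost of $\Pi$, and hence so is its number of orders. A stage therefore contains at most $t^\epsilon(\log t)^C$ orders. If $t_1$ is large, at most $t^3$ planned steps have been taken by the end of the stage, and all prescribed steps fit into their slots. Denote the resulting rule by $\phi^\circ$.

**THEOREM 2.** *In Models I and II, the randomized rule $\phi^\circ$ is uniformly good and satisfies (2.2). At every regular $\theta$,*

$$\limsup_{n\to\infty}\mathcal E_n/b(\log n)=V .$$

*If $\gamma<1/2$, each of $R_n-c\log n$ and $a_nS_n$ is at most $(V/2+o(1))\,b(\log n)$ at such $\theta$.*

Taking $a=V_1^2/(4\gamma\sigma^2)$ shows that Corollary 1 is also sharp at any given regular point. The next theorem concerns the threshold $a^*$.

**THEOREM 3.** *In Model I, let $\theta$ be nondegenerate, with every inferior law active. If $a<a^*$, there is a uniformly good rule such that*

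$$R_n(\theta)+aS_n(\theta)\le c(\theta)\log n-(\log n)^{3/4}\quad\text{for all large }n .$$

*Example 1 (continuation).* In the two-state model, the smallest possible upper limit of $(R_n+aS_n-c\log n)/\sqrt{\log n}$ over uniformly good rules is $2\sqrt{c(2a-1)}$ when $a>1/2$. It is $-\infty$ when $a<1/2$. We leave the case $a=a^*$ open.

## 4. Tracking the inventory plan, and proof of Theorems 2 and 3.

An event attached to the stage beginning at $t$ holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(t^{-q})$ for every $q$. Such an event also holds w.o.p. simultaneously for all stages that begin in $[t^{1/12},t]$. Its complement makes a negligible contribution to the expectation of any polynomially bounded quantity.

**LEMMA 4.** *Uniformly in $\lambda\in\Theta$ and $x>0$,*

$$P_\lambda\Big\{\sup_\Theta\ell-\ell(\lambda)\ge x\ \text{ at some time up to the end of slot }s\Big\}\le Cs^Ce^{-x}. \tag{4.1}$$

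*Under any fixed $\theta$, the following holds w.o.p. In Model I, $\hat\theta=\theta$. In Model II, the planned sample mean of each arm is within $t^{-10\epsilon}$ of its true mean throughout the stage.*

*Proof.* Whether a step is planned is decided before its outcome is observed. Hence $\exp\{\ell(\lambda')-\ell(\lambda)\}$ is a mean-one $P_\lambda$-martingale for every $\lambda'$. In Model I, apply the maximal inequality to each $\lambda'\in\Theta$. In Model II, $\ell$ has Lipschitz constant $O(s^3)$, so it suffices to apply it on a grid of mesh $s^{-3}$. This proves (4.1).

In Model I, fix $\lambda\ne\theta$ and choose a law whose densities differ under the two parameters. Let $\alpha(x)$ be the Hellinger affinity of its two transition distributions from $x$, and let $\underline p$ be a common lower bound for the densities. The affinity of two successive transitions under this law is at most

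$$1-\underline p\int(1-\alpha)\,dM<1$$

from every starting state. The expectation of the $P_\theta$-supermartingale $\exp\{(\ell(\lambda)-\ell(\theta))/2\}$ thus contracts by a fixed factor in each stage. It follows that $P_\theta\{\hat\theta\ne\theta\}\le C\exp(-t^{24\epsilon}/C)$.

In Model II, each arm has at least $t^{24\epsilon}/C$ planned observations. Apply Hoeffding's inequality and sum over the possible sample sizes. ∎

**LEMMA 5.** *The rule $\phi^\circ$ is uniformly good and satisfies (2.2). If under $\theta$ the tests (3.2) of a stage all pass w.o.p., then the total expected number of free steps with inferior laws is finite.*

*Proof.* Up to slot $t$ there are at most $t^\gamma(\log t)^C$ changes of law on every sample path. This gives the switching condition in (1.2).

Let $\lambda$ be the true parameter. If (3.2) holds and $\hat g$ is inferior, then $\sup_\Theta\ell-\ell(\lambda)\ge s+s^{1/3}$. By (4.1), the expected number of free steps spent in this way is at most

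$$\sum_se^{s+1}Cs^Ce^{-s-s^{1/3}}<\infty,$$

uniformly in $\lambda$.

Next consider the elimination procedure. In both models (1.1) holds uniformly in the parameter. Apply Azuma's inequality together with the Poisson equation for the reward. If $C_0$ is large, each average in phase $m$ is within $2^{-m-1}$ of its long-run value, except with conditional probability $2\exp(-3\cdot2^k)$. The $k$th range has at most $\exp(2^{k+1})$ steps. Ranges with an inaccurate average therefore contribute a uniformly bounded expected number of steps in total.

When all averages are accurate, the optimal laws survive, and every survivor of phase $m$ has gap at most $2^{1-m}$. A law with gap $\Delta>0$ is then used $O(2^k/\Delta^2)$ times during the procedure. It can be the final survivor only if $2^{3k}\le2/\Delta$. For fixed $\lambda$, summing over $k$ bounds the expected number of inferior free steps by $O(\log n)$. If the procedure is invoked in the $k$th range with probability $O(4^{-k})$, the sum is finite. This proves the last assertion of the lemma.

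For the planned steps, Lemma 4 shows that w.o.p. $\hat g$ is optimal, and either no orders are placed or $\hat w$ is bounded. In particular, in Model II a tie for the best arm makes $\hat\theta$ inadmissible w.o.p. The expected number of inferior planned steps in a stage is thus $O(t'-t)$. This completes the proof of (1.2).

Finally, let a law have gap at least $1/\log n$. Up to time $n$ there are only $(\log n)^C$ planned and elimination steps. The law can survive an accurate elimination only in ranges that end by time $\lceil\exp\{2(2\log n)^{1/3}\}\rceil$. Its remaining uses have uniformly bounded expectation, which proves (2.2). ∎

From now on $\theta$ is regular and $g_0$ is its optimal law. Let $Z_i^\circ=\ell(\theta)-\ell(\lambda^i)$.

**LEMMA 6.** *The following holds w.o.p. After the planned steps of each slot $s$ of the stage,*

$$Z^\circ=(s+1+\rho_5)\mathbf 1+\hat z((s+1)-)+O(\rho_8), \tag{4.2}$$

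*and the test (3.2) passes.*

*Proof.* All estimates in this proof hold w.o.p. By Lemma 4, $\hat\theta$ is admissible and $\hat g=g_0$ in every stage beginning in $[t^{1/12},t]$. Earlier stages contain $O(t^{1/4})$ planned steps. Hence inferior laws have been used in $O(t)$ planned steps, and inactive laws in $o(t)$ of them. In both models $\hat I^{-1}I$ is diagonal, with entries $1+O(t^{-10\epsilon})$.

*The observed statistics.* We claim that, at the feedback computation and at each test of the stage,

$$\hat Z=Z^\circ+O(t^{1/4}), \tag{4.3}$$

where $\hat Z$ is evaluated from the current data. By (4.1), $0\le\sup_\Theta\ell-\ell(\theta)\le t^{1/4}$. This proves (4.3) in Model I.

In Model II, write $\ell(\lambda)=\sum_j\ell_j(\lambda_j)$. Since $\lambda^i$ lies in the closure of $\Theta^i$, we have $\sup_{\Theta^i}\ell\ge\ell(\lambda^i)$. For the reverse inequality, take $\lambda\in\Theta^i$. The arms other than $0$ and $i$ contribute at most $t^{1/4}$ to $\ell(\lambda)-\ell(\lambda^i)$. The function $\ell_i$ decreases to the right of $\theta_0$ and has Lipschitz constant $O(t)$. Since $\lambda_i>\lambda_0$,

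$$\ell_i(\lambda_i)-\ell_i(\theta_0)\le Ct\,|\lambda_0-\theta_0| .$$

Arm $0$ has $n_0\ge t^2$ planned observations. We have $\ell_0''\le-n_0$, and $|\ell_0'(\theta_0)|\le\sqrt{n_0}\,t^{0.1}$ by Hoeffding's inequality. Arms $0$ and $i$ together therefore contribute at most

$$(Ct+\sqrt{n_0}\,t^{0.1})^2/(2n_0)=O(t^{0.2}).$$

This proves (4.3).

*One stage.* Let $Z^\circ_{\rm in}$ be the value of $Z^\circ$ when (3.1) is computed, and define the true deficit

$$D=I^{-1}\{(t+\rho_5)\mathbf 1-Z^\circ_{\rm in}\}.$$

The sum $v$ of the nominal orders executed from slot $t$ through slot $s$ satisfies

$$\hat Iv=(s+1-t)\mathbf 1+\hat z((s+1)-),\qquad \|v\|_\infty=O(bt^\epsilon).$$

Apply (2.3) to these steps. There are three sources of error. Replacing $\hat I$ by $I$ contributes $O(\rho_9)$. Rounding, waiting, and the Poisson terms contribute at most $t^\epsilon(\log t)^C$. The martingale contributes at most $\sqrt b\,t^\epsilon$, by Azuma's inequality. Each of these is $O(\rho_8)$, so

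$$Z^\circ=(s+1+\rho_5)\mathbf 1+\hat z((s+1)-)+I(\tilde D-D)+O(\rho_8). \tag{4.4}$$

*Stability of the feedback.* The nominal plan is closed, and $\rho_5$ changes by $O(\rho_8)$ from one stage to the next. The next estimation steps change $Z^\circ$ by $O(1)$. By (4.4), the deficit of the next stage is

$$D'=D-\tilde D+O(\rho_8).$$

By (4.3), $\hat D_j=(1+O(t^{-10\epsilon}))D_j+O(t^{1/4})$. If coordinate $j$ is not truncated, then $D_j-\tilde D_j=O(\rho_8)$. If it is truncated, then $D_j$ has the sign of $\hat D_j$ and $|D_j|\ge0.9\rho_2$, so that $|D_j-\tilde D_j|\le|D_j|-0.8\rho_2$. Hence, for large $t$,

$$\|D'\|_\infty\le\max(\|D\|_\infty,\rho_7).$$

At the first stage after $t^{1/12}$ the deficit is $O(t^{1/4})$. Since $\rho_7$ increases with $t$, iteration gives $\|D\|_\infty\le\rho_7$ in the current stage. No coordinate is then truncated, and (4.4) yields (4.2).

*The tests.* Since $\hat z\ge0$ and $\rho_5$ is of larger order than $\rho_8\ge t^{0.34}$, (4.2) and (4.3) give $\hat Z_i\ge s+s^{1/3}$ for every $i$. In Model II this is (3.2).

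In Model I we must also check the other $\lambda$ under which $g_0$ is inferior. Let $T^\circ$ be the vector of planned uses of the active laws. By (2.3) and Azuma's inequality, $Z^\circ=IT^\circ+o(t)$. By (4.2), $Z^\circ=t\mathbf 1+o(t)$. Thus $T^\circ=tw+o(t)$, and for $\lambda\in B(\theta)$,

$$\ell(\theta)-\ell(\lambda)=t\sum_jw_jI_j(\theta,\lambda)+o(t).$$

By nondegeneracy, this exceeds $s+s^{1/3}$ when $\lambda$ is not one of the $\lambda^i$.

If $\lambda\notin B(\theta)$, then $I_0(\theta,\lambda)>0$, so the drift in (2.3) adds up to at least $t^2I_0(\theta,\lambda)$. There are at most $t^3$ planned steps, and the martingale and Poisson terms total $O(t^{1.6})$. The test therefore passes against these parameters too. ∎

*Proof of Theorem 2.* Lemma 5 gives uniform goodness and (2.2), so Theorem 1 gives the lower bound. For the upper bound, note that $R_n+a_nS_n$ is nondecreasing in $n$. It therefore suffices to evaluate (2.8) at $n=\lceil e^{s+1}\rceil$. Let $t$ be the start of the stage containing slot $s$.

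We first evaluate $\Pi$ at the true parameter. In Model I, $\hat\theta=\theta$ w.o.p. In Model II, the possible stock paths and their ordering costs do not depend on the parameter, and $\hat y_j/y_j=1+O(t^{-10\epsilon})$ w.o.p. In both cases the stock path of $\Pi$ has cost $(V+o(1))\Lambda$ at $\theta$. By Lemma 3, both of its rates $H$ and $J$ equal $V/2+o(1)$.

Condition on the data available before $\omega$ is drawn. The position of $s+1$ relative to the first copy of $\Pi$ is uniform modulo $\Lambda b$. Within a filler, each coordinate of the stock is at most $b/\Lambda$. Hence the conditional mean of $y\cdot\hat z((s+1)-)$ is at most $Hb+cb/\Lambda$. By Lemmas 5 and 6, the free steps contribute $O(1)$ to $E(y\cdot Z_n)$. Since $\rho_5=o(b)$, (4.2) gives

$$E(y\cdot Z_n)\le c\log n+(V/2+o(1))\,b . \tag{4.5}$$

Inactive laws are used $O(1)$ times per stage in expectation, so

$$\sum_j\delta_jET_n(j)=O(t^{24\epsilon})=o(b). \tag{4.6}$$

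It remains to bound the sum over switches in (2.8). By (1.1), a wait before a switch misses its target set with conditional probability at most

$$(1-\underline p(\log t)^{-1/2})^{\lfloor\log t\rfloor}\to0 .$$

Thus, when $\gamma=1/2$, an order with support $A$ contributes $(1+o(1))K(A)$ in expectation. When $\gamma<1/2$, it contributes $(1+o(1))(\log n)^{1-2\gamma}K(A)$.

In a stage $[u,u')$, the values $K(A)$ add up to at most

$$(V/2+o(1))\frac{u'-u}{b(u)}+O((\log u)^2)=(V/2+o(1))\frac{u'-u}{b(u)} .$$

Estimation adds $O(1)$ switches per stage. Wrong estimates and failed tests add a finite expected number in total. The sum over switches therefore has expectation at most

$$(V/2+o(1))\,t^{1-2\gamma}\int_0^t\frac{du}{b(u)}=(V/2+o(1))\,b . \tag{4.7}$$

Substituting (4.5)–(4.7) into (2.8) gives $\mathcal E_n\le(V+o(1))\,b(\log n)$.

If $\gamma<1/2$, the same count gives $a_nS_n\le(V/2+o(1))b$. The Poisson terms in (2.8) are then $O(S_n)=O(t^\gamma)=o(b)$. So (4.5) and (4.6) give the stated bound on $R_n-c\log n$. ∎

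*Proof of Theorem 3.* Take $\gamma=1/2$ and modify $\phi^\circ$ in three ways. Declare only $\hat\theta=\theta$ admissible. Build the nominal plan from $O(t^\epsilon\log t)$ fillers of length at most $b/\Lambda$, each executed along a fixed tour of the active laws. Finally, in the first slot of each admissible stage, after the feedback computation, make $\lceil t^{0.3}\rceil$ planned circuits of a cycle of negative cost, with the same waiting rule before each switch. Such a cycle exists because $a<a^*$.

The circuits add $O(t^{0.3}\log t)=O(\rho_8)$ steps to a stage. The total number of changes of law up to slot $t$ is $O(t^{0.78})=o(t)$. The proofs of Lemmas 4–6 therefore still apply. In particular, the rule is uniformly good, and (4.2) gives $E(y\cdot Z_n)\le c\log n+o(\sqrt t)$ at the ends of slots.

All $\delta_j$ vanish. The fillers and estimation steps contribute $O(\sqrt t\log t)$ to the sum over switches in (2.8). The expected contribution of each circuit tends to the negative cost of the cycle. There are of order $t^{0.48}$ stages up to $t$, so the circuits contribute at most $-t^{0.78}/C$ for large $t$. Hence $\mathcal E_n\le-t^{0.78}/C'$ at the ends of slots, for some $C'>0$. Monotonicity of $R_n+aS_n$ then gives the theorem for all large $n$. ∎
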